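# Short Proofs for Proximal Mediation Analysis with Hidden Recanting Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment-induced confounder of a mediator and an outcome, known as a recanting witness, is often impossible to measure. Wu, Bai and Cui (2026) show that two proxies of the witness identify a path-specific effect in three ways and yield a multiply robust, semiparametrically efficient estimator. In this paper, we give a short proof of this result, covering all six of its constituent theorems. We write the four bridge equations in a common form, so that one completeness argument handles them all and one chain of equalities contains the three identification formulas. A summation by parts then gives the influence function, multiple robustness and the cross-fitting error bound. No bridge equation is differentiated to find the influence function, and no score is factorized. We also construct the submodels that the efficiency claim requires.

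## 1 Introduction

Mediation analysis asks how much of a treatment's effect travels through a given intermediate variable (Robins and Greenland, 1992). Suppose that a treatment $A$ affects a variable $M_1$, which in turn affects both the mediator $M_2$ and the outcome $Y$. Then $M_1$ is a recanting witness, and natural direct and indirect effects are generally not identified (Avin et al., 2005). Miles et al. (2017, 2020) identify and estimate the effect along $A\to M_2\to Y$ when $M_1$ is recorded.

Proximal causal inference replaces an unrecorded variable by two proxies (Miao et al., 2018; Cui et al., 2024). Dukes et al. (2023) bring it to mediation under unmeasured confounding, Bai et al. (2025) treat population intervention effects, and Bai et al. (2026) allow an observed recanting witness. Wu et al. (2026) let the witness itself be hidden. Their main result consists of three identification formulas (Theorems 3.1–3.3), the efficient influence function (Theorem 4.1), and the robustness and efficiency of the resulting estimator (Theorems 4.2–4.3).

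The existing arguments treat these claims one at a time. Wu et al. transfer the outcome and treatment bridge equations to the hidden variable in separate propositions, the second through density ratios. For the parallel efficiency theorems, Dukes et al. (2023) and Bai et al. (2025) differentiate nested integral equations along a submodel and then eliminate the derivatives of the bridge functions. Our comparison is with these proofs and with the route laid out in the main text of Wu et al., whose supplement we have not been able to consult.

In this paper, we derive all six theorems from two elementary propositions. The first transfers any of the four bridge equations to the hidden witness by the same argument. The second says that the mean of the estimating function is unchanged when either all of its weights or all of its outcome functions are replaced. It gives an exact expression for the change in the parameter between two laws, from which the influence function can be read off.

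Several ingredients are well known. The use of completeness goes back to Miao et al. (2018) and Cui et al. (2024). The product form of the bias is the mixed bias property of Rotnitzky et al. (2021), used with proxies by Kallus et al. (2021) and Ghassami et al. (2022), and with nested equations by Meza and Singh (2021). Obtaining a gradient from an orthogonal estimating function is classical (van der Laan and Robins, 2003; Chen et al., 2026). Chen and Santos (2018) and Chen and Xie (2025) link dense range to an unrestricted tangent space. Our contribution is the common treatment of the bridge equations, the reduction of the theory to two propositions, and an explicit family of submodels.

Section 2 fixes the setting, Section 3 treats identification, and Section 4 treats inference. Section 5 closes with a discussion. Assumptions and theorems are numbered as in Wu et al. (2026). Complete proofs, which use none of their results, appear in the Supplementary Material at the end.

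## 2 Preliminaries

### 2.1 Notation

The treatment $A$ is binary, $X$ denotes baseline covariates, and $Z,W$ are proxies of $M_1$. We observe $O=(Y,Z,W,M_2,A,X)$, with law $P$, and write $\pi=P(A=1\mid X)$. The potential values $M_1(a)$, $M_2(m_1,a)$ and $Y(m_2,m_1,a)$ obey consistency. We abbreviate $Y(m_2,a)=Y(m_2,M_1(a),a)$ and $Y(m_2)=Y(m_2,M_1,A)$. The path-specific effect is $\psi-E[Y(0)]$, where
$$\psi=E\big[Y(M_2(M_1(0),1),M_1(0),0)\big].$$

Arguments of functions are omitted when clear, and $\|\cdot\|$ is the $L^2$ norm. The outcome and the bridge functions are square-integrable. Expectations in the statements are understood to converge absolutely, term by term.

### 2.2 Identification with an observed recanting witness

**Assumption 2.1 (Positivity).** On the respective supports, $0<\pi<1$ and $0<p(m_2,m_1\mid a,x)<\infty$.

**Assumption 2.2 (Sequential Ignorability).** For all $m_2,m_1,a$:

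1. $\{Y(m_2,a),M_1(a)\}\perp A\mid X$;
2. $Y(m_2)\perp M_2\mid M_1,A,X$;
3. $M_2(m_1,a)\perp\{M_1,A\}\mid X$.

**Assumption 2.3 (Cross-world Independence).** For all $m_2,m_1,a,a'$, we have $\{Y(m_2,a),M_1(a)\}\perp M_2(m_1,a')\mid X$.

Define
$$\mu_0(M_2,M_1,X)=E[Y\mid M_2,M_1,A=0,X],\qquad \mu_1(M_1,X)=E[\mu_0\mid M_1,A=1,X].$$
Under Assumptions 2.1–2.3, Miles et al. (2017, 2020) prove that
$$\psi=E\big[E[\mu_1\mid A=0,X]\big].\tag{2.1}$$
This formula involves no proxies, and it is also the starting point of Wu et al.

## 3 Identification with hidden recanting witnesses

### 3.1 Proxies and bridge functions

**Assumption 3.1 (Proxies).** We have $Z\perp\{Y,M_2\}\mid M_1,A,X$ and $W\perp\{A,Z,M_2\}\mid M_1,X$. Also, $0<p(W\mid A=a,X)<\infty$ for $a=0,1$, and $0<P(A=1\mid W,M_2,X)<1$, almost surely.

Call a proxy $S$ *complete given* $(A=a,C)$ if, for each value $c$, the only square-integrable $g(M_1)$ with $E[g(M_1)\mid S,A=a,C=c]=0$ is zero, almost surely.

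**Assumption 3.2 (Completeness of $Z$).** The proxy $Z$ is complete (i) given $(A=1,X)$, and (ii) given $(A=0,M_2,X)$.

**Assumption 3.3 (Outcome Bridges).** There are $h_0(W,M_2,X)$ and $h_1(W,X)$ with
$$E[Y-h_0\mid Z,M_2,A=0,X]=0,\tag{3.1}$$
$$E[h_0-h_1\mid Z,A=1,X]=0.\tag{3.2}$$

**Assumption 3.4 (Completeness of $W$).** The proxy $W$ is complete (i) given $(A=1,X)$, and (ii) given $(A=0,M_2,X)$.

**Assumption 3.5 (Treatment Bridges).** There are $q_1(Z,X)$ and $q_0(Z,M_2,X)$ with
$$E[q_1\mid W,A=1,X]=\frac{p(W\mid A=0,X)}{p(W\mid A=1,X)},\tag{3.3}$$
$$E[q_0\mid W,M_2,A=0,X]=E[q_1\mid W,M_2,A=1,X]\,\frac{P(A=1\mid W,M_2,X)}{P(A=0\mid W,M_2,X)}.\tag{3.4}$$

### 3.2 A common form for the three strategies

We absorb the treatment indicators and the propensity score into three weights,
$$\alpha_0=\frac{(1-A)q_0}{\pi},\qquad \alpha_1=\frac{Aq_1}{\pi},\qquad \alpha_2=\frac{1-A}{1-\pi},$$
and put $\eta(X)=E[h_1\mid A=0,X]$. Each bridge equation now has a residual $R$, a proxy $S$, conditioning variables $C$ and a treatment arm $a$.

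| Row | Equation | $R$ | $S$ | $C$ | $a$ | Completeness |
|---|---|---|---|---|---|---|
| (a) | (3.1) | $(1-A)(Y-h_0)$ | $Z$ | $(M_2,X)$ | 0 | Assumption 3.2(ii) |
| (b) | (3.2) | $A(h_0-h_1)$ | $Z$ | $X$ | 1 | Assumption 3.2(i) |
| (c) | (3.3) | $\alpha_1-\alpha_2$ | $W$ | $X$ | 1 | Assumption 3.4(i) |
| (d) | (3.4) | $\alpha_0-\alpha_1$ | $W$ | $(M_2,X)$ | 0 | Assumption 3.4(ii) |

**Proposition 3.1.** *Let Assumptions 2.1 and 3.1 hold. In each row, the bridge equation implies $E[R\mid S,C]=0$. Together with the completeness condition of that row, it implies $E[R\mid M_1,C]=0$.*

**Remark 3.1.** Completeness is applied to $g=E[R\mid M_1,C]/P(A=a\mid M_1,C)$, which must be square-integrable given $(A=a,C)$. In rows (a) and (b) this follows from Jensen's inequality. In rows (c) and (d) we take it as understood, as is implicit in Wu et al. There, $\pm\pi g$ is the difference between the two sides of their Equation (3.9) or (3.10), which their Proposition 3.3 asserts to vanish under Assumption 3.4. The condition is automatic under uniform positivity, and it is needed only for Theorems 3.2 and 3.3.

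Each identification strategy uses two rows. Assumptions 2.1–2.3 and 3.1 are in force for the rest of the paper.

**Theorem 3.1 (Outcome Regression).** *Under Assumptions 3.2 and 3.3, $\psi=E[\alpha_2h_1]=E[\eta(X)]$.*

**Theorem 3.2 (Hybrid).** *Under Assumptions 3.2(ii) and 3.4(i), if $h_0$ solves (3.1) and $q_1$ solves (3.3), then $\psi=E[\alpha_1h_0]$.*

**Theorem 3.3 (Inverse Probability Weighting).** *Under Assumptions 3.4 and 3.5, $\psi=E[\alpha_0Y]$.*

## 4 Semiparametric inference

### 4.1 The semiparametric efficiency bound

Throughout this section, Assumptions 3.2, 3.3 and 3.5 hold. Set $h_{-1}=Y$, $h_2=\eta$ and $\alpha_3=1$. By summation by parts, the estimating function of Wu et al. has the two forms
$$\Phi(h,\alpha)=h_2+\sum_{j=0}^2\alpha_j(h_{j-1}-h_j)=\alpha_0Y+\sum_{j=0}^2(\alpha_{j+1}-\alpha_j)h_j.\tag{4.1}$$

Let $h^*$ and $\alpha^*$ be built in the same way from arbitrary working functions $h_0^*,h_1^*,\eta^*,q_0^*,q_1^*,\pi^*$. Write $\Delta h_j=h_j^*-h_j$ and $\Delta\alpha_j=\alpha_j^*-\alpha_j$, with $\Delta h_{-1}=0$.

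**Proposition 4.1.** *For all working functions,*
$$E[\Phi(h,\alpha^*)]=\psi=E[\Phi(h^*,\alpha)].\tag{4.2}$$
*Moreover, $\Phi(h^*,\alpha^*)-\Phi(h,\alpha)=D+B$, where $E[D]=0$ and*
$$D=\sum_{j=0}^2\big\{\Delta\alpha_j(h_{j-1}-h_j)+(\alpha_{j+1}-\alpha_j)\Delta h_j\big\},\qquad B=\sum_{j=0}^2\Delta\alpha_j(\Delta h_{j-1}-\Delta h_j).\tag{4.3}$$

The model $\mathcal M_{sp}$ consists of all observed-data laws satisfying Assumption 3.3. A *submodel* is a curve $P_t$ in $\mathcal M_{sp}$, with outcome functions $h^t$, that passes through $(P,h)$ at $t=0$ and is differentiable there in quadratic mean. Along it, $\psi_t=E_t[h_2^t]$. Wu et al. assume that the outcome bridges are unique throughout the model, in which case $P_t$ determines $h^t$.

Put $\Phi_t=\Phi(h^t,\alpha)$, with the weights held at their true values. We call a submodel *regular* if $\Phi_t\to\Phi_0$ in $P$-probability and $E[\Phi_t^2]+E_t[\Phi_t^2]$ stays bounded. This takes the place of the customary differentiability of the bridges in $t$. On the need to restrict submodels in ill-posed problems, see Graham and Rotnitzky (2026). As usual, the efficient influence function is the gradient that lies in the closed linear span of the scores (van der Vaart, 1998, Section 25.3).

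Let $V_0=(Z,M_2,X)$ and $V_1=(Z,X)$.

**Assumption 4.1 (Surjectivity).** For $j=0,1$, the operator $T_jf=E[f\mid V_j,A=j]$ maps $L^2(W,M_2,X)$ onto $L^2(V_j\mid A=j)$.

**Theorem 4.1 (Efficient Influence Function).** *Suppose that Assumption 4.1 holds and that (3.3) has a unique solution at $P$. Let $EIF=\Phi(h,\alpha)-\psi$, where $EIF$ and the weights are understood to have finite variance. Along every regular submodel with score $s$,*
$$\frac{d\psi_t}{dt}\Big|_{t=0}=E[EIF\cdot s].\tag{4.4}$$
*Furthermore, every bounded mean-zero $s$ is the score of a submodel along which (4.4) holds. Hence $EIF$ is the efficient influence function, and the local efficiency bound is $E[EIF^2]$.*

**Theorem 4.2 (Multiple Robustness).** *Let $\eta^*(X)=\int h_1^*(w,X)\,p^*(w\mid A=0,X)\,dw$. Then $E[\Phi(h^*,\alpha^*)]=\psi$ if the working functions in at least one of the following sets are correct:*
$$\mathcal M_1:\{\pi^*,h_0^*,h_1^*\},\qquad \mathcal M_2:\{\pi^*,q_0^*,q_1^*\},$$
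$$\mathcal M_3:\{\pi^*,h_0^*,q_1^*\},\qquad \mathcal M_4:\{p^*(W\mid A=0,X),h_0^*,h_1^*\}.$$

### 4.2 Debiased machine learning

Split $n$ independent copies of $O$ into a fixed number of equal folds (Chernozhukov et al., 2018). Let $\hat\psi$ be the sample mean of $\Phi(\hat h,\hat\alpha)$, where the nuisance functions used in each fold are fitted on the other folds. Let $\tilde\psi$ be the sample mean of $\Phi(h,\alpha)$. As in Wu et al., positivity is here taken to hold with universal constants, so that $\pi$ and $\hat\pi$ lie in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$.

**Theorem 4.3 (Cross-fitting).** *Suppose that $Y$ and the true bridge functions are bounded. Suppose also that the root mean squared errors of*
$$\hat q_1/\hat\pi,\quad \hat q_0/\hat\pi,\quad \hat h_1,\quad \hat h_0,\quad \hat\pi,\quad \hat\eta$$
*are $o(a_{1n})$, $o(a_{0n})$, $o(b_{1n})$, $o(b_{0n})$, $o(c_n)$ and $o(d_n)$, respectively. Let $\gamma_n$ be the largest of these six rates. Then*
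$$\hat\psi-\tilde\psi=o_p\big(\max\{a_{1n}b_{0n},\ a_{1n}b_{1n},\ a_{0n}b_{0n},\ c_nb_{1n},\ c_nd_n,\ n^{-1/2}\gamma_n\}\big).$$
*If this maximum is $O(n^{-1/2})$, in particular if $\gamma_n=O(n^{-1/4})$, then*
$$\sqrt n(\hat\psi-\psi)\xrightarrow{d}\mathcal N(0,E[EIF^2]).$$
*The limiting variance is the bound of Theorem 4.1.*

**Remark 4.1.** This section does not use Assumption 3.4, uniqueness of $q_0$, or boundedness of the estimated bridge functions.

## 5 Discussion

The proofs separate the two roles of the bridge equations. Given the hidden witness, the bridges average to the regressions and weights that one would use if the witness were observed, and this gives identification. In the observed data, the same equations make the two sums in (4.1) vanish in mean, and this gives inference.

One step of our proof is longer than its customary counterpart. The tangent space is usually described through linearized restrictions on the scores. Bennett and Kallus (2021) point out that such a description does not show that the corresponding submodels exist. Step 2 of Section S4 supplies them.

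Neither proposition depends much on there being exactly two bridges of each kind. The same arrangement may therefore shorten the analysis of longer chains of mediators.

## Supplementary Material

### S1 Proof of Proposition 3.1

The first claim is immediate in rows (a) and (b). In row (c), multiply (3.3) by
$$P(A=1\mid W,X)/\pi=p(W\mid A=1,X)/p(W\mid X).$$
Its two sides become $E[\alpha_1\mid W,X]$ and $E[\alpha_2\mid W,X]$. In row (d), multiply (3.4) by $P(A=0\mid W,M_2,X)/\pi$.

For the second claim, let $g=E[R\mid M_1,C]/P(A=a\mid M_1,C)$. In every row,
$$E[R\mid S,M_1,C]=g\cdot P(A=a\mid S,M_1,C).$$
In rows (a) and (b), this holds because $R$ vanishes off $\{A=a\}$ and, given $(M_1,A,X)$, Assumption 3.1 makes $Z$ independent of $(Y,M_2)$ and of $(W,M_2)$. In rows (c) and (d), it holds because $R$ is a function of $(A,Z,C)$ and $W\perp(A,Z)\mid M_1,C$, so $S$ drops out of both sides.

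Averaging over $M_1$ given $(S,C)$ yields $0=E[I(A=a)\,g\mid S,C]$, that is, $E[g\mid S,A=a,C]=0$. Completeness and positivity give $g=0$. ∎

### S2 Proof of Theorems 3.1–3.3

Write $\bar f=E[f\mid M_2,M_1,A,X]$. Assumption 3.1 has the following consequences.

- The function $\bar h_0$ depends only on $(M_2,M_1,X)$, and $\bar h_1$ only on $(M_1,X)$.
- The weight $\bar\alpha_1$ is $A$ times a function of $(M_1,X)$. The weight $\bar\alpha_0$ is $1-A$ times a function of $(M_2,M_1,X)$.
- Given $(M_2,M_1,A,X)$, the proxy $Z$ is independent of $W$ and of $Y$. Hence $E[\alpha_jh_{j-1}]=E[\bar\alpha_j\bar h_{j-1}]$ for $j=0,1,2$, where $h_{-1}=Y$.

Now consider the chain
$$\psi=\underbrace{E[\bar\alpha_2\mu_1]}_{\mathrm I}\overset{(c)}{=}E[\bar\alpha_1\mu_1]=\underbrace{E[\bar\alpha_1\mu_0]}_{\mathrm{II}}\overset{(d)}{=}\underbrace{E[\bar\alpha_0\mu_0]}_{\mathrm{III}}.$$
The first equality is (2.1), and the third is the definition of $\mu_1$. Each marked equality is Proposition 3.1 for the indicated row. Those rows also force $\bar\alpha_1\ge0$ and then $\bar\alpha_0\ge0$, so the same chain with $|Y|$ in place of $Y$ shows that each term converges absolutely.

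Row (a) says that $\bar h_0=\mu_0$, and row (b) then says that $\bar h_1=\mu_1$. Therefore:

- rows (a) and (b) give $\psi=\mathrm I=E[\alpha_2h_1]=E[\eta]$;
- rows (a) and (c) give $\psi=\mathrm{II}=E[\alpha_1h_0]$;
- rows (c) and (d) give $\psi=\mathrm{III}=E[\alpha_0Y]$, since $\mu_0=\bar Y$ on $\{A=0\}$. ∎

### S3 Proof of Proposition 4.1

By (3.1), (3.2) and the definition of $\eta$, each $\alpha_j^*(h_{j-1}-h_j)$ has mean zero. The first form of (4.1) gives $E[\Phi(h,\alpha^*)]=E[\eta]=\psi$.

By the first claim of Proposition 3.1 in rows (c) and (d), and by $E[\alpha_2\mid X]=1$, each $(\alpha_{j+1}-\alpha_j)h_j^*$ has mean zero. The second form of (4.1) shows that $E[\Phi(h^*,\alpha)]$ does not depend on $h^*$. It therefore equals its value at $h$, which is $\psi$.

Finally, $\Phi$ is affine in each argument, and expanding it gives (4.3). The linear part is $D=\Phi(h,\alpha^*)+\Phi(h^*,\alpha)-2\Phi(h,\alpha)$, which has mean zero by (4.2). ∎

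### S4 Proof of Theorem 4.1

*Step 1: the derivative.* The first paragraph of S3, applied under $P_t$, gives $\psi_t=E_t[\Phi_t]$. The second, applied under $P$, gives $\psi=E[\Phi_t]$. Thus, exactly,
$$\psi_t-\psi=E_t[\Phi_t]-E[\Phi_t].\tag{S.1}$$
In terms of densities,
$$\frac{\psi_t-\psi}{t}=\int \Phi_t(\sqrt{p_t}+\sqrt p)\cdot\frac{\sqrt{p_t}-\sqrt p}{t}.$$
Along a regular submodel, the first factor is bounded in $L^2$. On $\{p>0\}$ it tends to $2\Phi_0\sqrt p$ in $P$-probability, and hence weakly. The second factor tends in $L^2$ to $s\sqrt p/2$. The limit is $E[\Phi_0s]=E[EIF\cdot s]$.

*Step 2: the scores.* Put $H_0=L^2(W,M_2,X)$ and $H_1=L^2(W,X)$. The space $T_1H_1$ is dense in $L^2(V_1\mid A=1)$. Indeed, if $v$ is orthogonal to it, then $E[v\mid W,A=1,X]=0$. So $q_1+v$ solves (3.3), and uniqueness gives $v=0$.

Fix a bounded mean-zero $s$. For small $t$, let
$$dQ_t=(1+ts)\,dP,\qquad T_{j,t}f=T_j\{(1+ts)f\}.$$
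A function $f$ has $Q_t$-conditional mean zero given $(V_j,A=j)$ exactly when $T_{j,t}f=0$. By Assumption 4.1, $T_j$ has a bounded right inverse $J_j$ with values in $H_0$. By the Neumann series, $J_{j,t}=J_j(T_{j,t}J_j)^{-1}$ is a right inverse of $T_{j,t}$ that is smooth in $t$.

The function $u_t=h_0+J_{0,t}T_{0,t}(Y-h_0)$ solves (3.1) under $Q_t$, and $u_0=h_0$. By smoothness and (3.2), $T_{1,t}(u_t-h_1)=tr+o(t)$ in $L^2$ for some $r$. Choose $g_t\in H_1$ with $T_1g_t\to r$, slowly enough that $tg_t\to0$. Set
$$h_1^t=h_1+tg_t,\qquad k_t=J_{1,t}T_{1,t}(h_1^t-u_t),\qquad h_0^t=u_t+k_t.$$
Since $T_{1,t}(h_1^t-u_t)=t(T_{1,t}g_t-r)+o(t)=o(t)$, we have $\|k_t\|=o(t)$. By construction,
$$T_{0,t}(Y+k_t-h_0^t)=0,\qquad T_{1,t}(h_0^t-h_1^t)=0.$$

It remains to raise the conditional mean of $Y$ by $k_t$. We do so on a rare event, in the manner of Bahadur and Savage (1956). Draw $O$ from $Q_t$ and, independently with probability $\theta_t=|t|\,\|k_t\|$, add $k_t/\theta_t$ to $Y$. Do nothing if $\theta_t=0$. The added term has second moment $O(\|k_t\|/|t|)=o(1)$.

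The resulting law $P_t$ lies in $\mathcal M_{sp}$, with bridges $h_0^t,h_1^t$. Its squared Hellinger distance from $Q_t$ is at most $2\theta_t=o(t^2)$, so its score is $s$.

Both bridges converge in $L^2(P)$, and
$$h_2^t=\frac{E[(1+ts)\alpha_2h_1^t\mid X]}{E[(1+ts)\alpha_2\mid X]}\longrightarrow\eta\quad\text{in }L^1(P).$$
By Cauchy–Schwarz and $E[\alpha_2\mid X]=1$, it follows that $\Phi_t\to\Phi_0$ in $L^1(P)$. Now (S.1) gives
$$\psi_t-\psi=E[(1+ts)(\Phi_t+\alpha_0k_t)]-E[\Phi_t]=tE[\Phi_0s]+o(t),$$
which is (4.4). Bounded mean-zero functions are dense among mean-zero square-integrable functions. The closed span of the scores therefore contains the gradient $EIF$. ∎

**Remark S.1.** In a smaller model that prescribes the range of $Y$, or admits only laws with unique bridges, one would want $P_t=Q_t$. This is possible whenever $T_1$ is onto from $H_1$. Take $J_1$ with values in $H_1$, and set $h_0^t=u_t$ and $h_1^t=h_1+J_{1,t}T_{1,t}(u_t-h_1)$. Uniqueness of the bridges at $P$ then persists for small $t$, because invertibility is an open condition.

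This surjectivity is automatic if $h_0$ is unique and $P(A=1\mid M_1,X)$ is bounded away from zero. In that case $T_0$ is bijective on $H_0$. Also, $T_1$ is bijective on $L^2(M_1,X)$: it is injective by Assumption 3.2(i), and onto because $T_1f=T_1E[f\mid M_1,A=1,X]$ for $f\in H_0$. For $f\in H_1$ we have $T_jf=T_j\bar f$, so the bounded inverse theorem gives $\|f\|\lesssim\|T_0f\|\lesssim\|\bar f\|\lesssim\|T_1f\|$. Thus the dense space $T_1H_1$ is closed.

### S5 Proof of Theorem 4.2

By Proposition 4.1, the bias is the mean of
$$B=-\Delta\alpha_0\Delta h_0+\Delta\alpha_1(\Delta h_0-\Delta h_1)+\Delta\alpha_2(\Delta h_1-\Delta h_2).\tag{S.2}$$
Under $\mathcal M_1$, we have $\Delta h_0=\Delta h_1=\Delta\alpha_2=0$. Under $\mathcal M_2$, every $\Delta\alpha_j$ is zero. Under $\mathcal M_3$, we have $\Delta h_0=\Delta\alpha_1=\Delta\alpha_2=0$. Under $\mathcal M_4$, every $\Delta h_j$ is zero. In each case $B=0$. ∎

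### S6 Proof of Theorem 4.3

Fix a fold, condition on the other folds, and apply Proposition 4.1 to $(\hat h,\hat\alpha)$. The norms of $\Delta\alpha_0,\Delta\alpha_1,\Delta\alpha_2$ are $o_p(a_{0n}),o_p(a_{1n}),o_p(c_n)$, the last because $|\Delta\alpha_2|\le\epsilon^{-2}|\hat\pi-\pi|$. The norms of $\Delta h_0,\Delta h_1,\Delta h_2$ are $o_p(b_{0n}),o_p(b_{1n}),o_p(d_n)$.

The term $D$ has mean zero and is linear in these errors, with bounded coefficients. By Chebyshev's inequality, its fold average is $o_p(n^{-1/2}\gamma_n)$. By Cauchy–Schwarz in (S.2),
$$E|B|=o_p(a_{0n}b_{0n}+a_{1n}b_{0n}+a_{1n}b_{1n}+c_nb_{1n}+c_nd_n),$$
and Markov's inequality gives the same order for the fold average of $B$. Averaging over the folds proves the bound on $\hat\psi-\tilde\psi$.

Finally, $\tilde\psi-\psi$ is the sample mean of the bounded mean-zero variable $EIF$. The central limit theorem and Slutsky's lemma complete the proof. ∎
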